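# Optimal exponent of perfect classification by two layer neural networks: A width transition in transportation map learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki (2020) showed that a two layer network drawn from the invariant measure of infinite dimensional Langevin dynamics fails to be the Bayes classifier with probability $O(\exp(-c\beta\delta^{2m/(2m-d)}))$. Here $\beta$ is the inverse temperature, $\delta$ is the strength of the low noise condition, $d$ is the input dimension, and $m>d/2$ is the smoothness of the activation. We determine the optimal exponent up to constants. For Lipschitz input domains it is $\beta\delta^{1+d/2m}$ at every width, with no condition $m>d/2$. For smooth domains it depends on the width $M$: it is larger by the factor $\max\{1,M_*/M\}^{1-1/d}$, where $M_*=\delta^{-d/4m}$. Except in low dimensions, we show that no estimator has a better worst case exponent than this sampler with $\beta=n$. The main tool is a sharp pointwise inequality for sums of $M$ ridge functions on a ball.

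## 1 Introduction

If the label probability stays away from $1/2$, a learner can return the Bayes classifier exactly, and its failure probability can decay exponentially in the sample size. This is known for penalized risk minimization [2], plug-in rules [3] and kernel stochastic gradient methods [5, 6]. Under related margin conditions, fast polynomial rates are known for deep networks [7] and Gibbs posteriors [8]. Once the decay is exponential, performance is measured by the coefficient in the exponent.

Suzuki [1] proved exponential decay for non-convex neural network training. That paper trains a transportation map of the initial parameters by Langevin dynamics in a Hilbert space [9], so that one analysis covers finite and infinite width. The statistical term of its Theorem 3 is
$$\exp\big(-c\beta\delta^{2m/(2m-d)}\big),\qquad 2m>d. \tag{1}$$
The power of $\delta$ diverges as $2m$ approaches $d$, the width plays no role, and no lower bound is given.

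Existing theory does not settle how far (1) can be improved. For Hölder classes, the deviation bound for local polynomials in [3] gives the exponent $n\delta^{1+d/2m}$, and exponential lower bounds for classification are studied in [4]. But networks form a much smaller class, especially at finite width. It is also known that networks can contain narrow spikes, which obstructs uniform recovery [10, 11]. To our knowledge, the narrowest spike that $M$ neurons of bounded total weight can produce on a smooth domain has not been determined. This is the quantity that governs perfect classification.

**Our contribution:** We determine this quantity and deduce the optimal form of (1).

- **(pointwise bound)** We prove a sharp $L_2$ to $L_\infty$ inequality for sums of $M$ ridge functions on a ball. The width enters as $M^{(d-1)/2d}$.
- **(upper bound)** We replace $\delta^{2m/(2m-d)}$ in (1) by $\delta^{1+d/2m}$ and remove the condition $2m>d$. On smooth domains, networks of width $M\ll\delta^{-d/4m}$ beat this Hölder exponent by a polynomial factor.
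- **(lower bound)** Both exponents are exact for the invariant measure, at every width $M\ge2$ and in every dimension $d\ge2$. They are minimax optimal among all estimators for $d\ge3$ on Lipschitz domains and for $d\ge9$ on smooth domains.

## 2 Problem setting and model

We observe $n$ i.i.d. pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ and use the logistic loss $\ell(y,u)=\log(1+e^{-yu})$. Let $\mathcal L$ and $\widehat{\mathcal L}$ be the expected and empirical risks, and let $f^*$ minimize $\mathcal L$ over measurable functions. Write $g^*=\mathrm{sign}(f^*)$, $\mathcal E(f)=\mathcal L(f)-\mathcal L(f^*)$ and $\mathcal X=\mathrm{supp}(P_X)$.

Throughout, $d\ge2$, and $m\ge3$ is real. The Hölder norm $\|\cdot\|_{\mathcal C^m}$ bounds the derivatives up to order $\lceil m\rceil-1$, together with the Hölder constant of the last one with exponent $m-\lceil m\rceil+1$.

**Model.** Let $\rho_0$ be the distribution of the initial parameter $\omega=(a,w)$. For $W=(W_1,W_2)\in\mathcal H=L_2(\rho_0;\mathbb R^d\times\mathbb R)$ and a fixed $R\ge1$, put
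$$f_W(x)=\int \bar W_2(\omega)\,\sigma\big(\bar W_1(\omega)^\top x\big)\,d\rho_0(\omega),\qquad \bar W=R\tanh(W/R).$$
This is the clipped model of [1] when $a$ and $w$ determine each other under $\rho_0$, and it contains that model in general. *Width $M$* means that $\rho_0$ is uniform on $M$ atoms. *Width $M=\infty$* means that $\rho_0$ has no atoms.

The invariant measure of the Langevin dynamics is
$$\pi_\infty(dW)\propto\exp\big(-\beta\widehat{\mathcal L}(f_W)\big)\,\nu_\beta(dW).$$
Here $\nu_\beta$ is the centered Gaussian measure with covariance $(\beta\lambda)^{-1}\Sigma$, $\lambda$ is the regularization parameter, and $\Sigma$ is injective and of trace class. In [1], $\Sigma=T_K^{1+\gamma}$. We study the failure set
$$\mathcal B=\{W: P_X(\mathrm{sign} f_W(X)=g^*(X))<1\}.$$

**Assumption 1.**

1. $\|\sigma\|_{\mathcal C^m(\mathbb R)}\le1$.
2. $f^*=f_{W^*}$ on $\mathcal X$ for some $W^*\in\mathcal H$, and $\inf_u \mathrm E[\ell(Y,u)\mid X=x]\le\log2-\delta$ on $\mathcal X$.
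3. $\mathcal X\subset[0,1]^d$, and $P_X$ has a density that is at least $c_0$ on $\mathcal X$.

**Assumption 2.** One of the following holds.

- **(C)** Every point of $\mathcal X$ lies in a convex subset of $\mathcal X$ that contains a ball of radius $c_0$.
- **(B)** Every point of $\mathcal X$ lies in a closed ball of radius $c_0$ contained in $\mathcal X$.

The cone condition (C) holds for the minimally smooth domains of [1]. The stronger ball condition (B) holds for bounded domains with $C^2$ boundary. The constants $c,C$ depend only on $d,m,R,c_0$ unless stated otherwise.

## 3 Pointwise bound of finite width networks

A misclassifying network differs from $f^*$ by order $\sqrt\delta$ at some point, whereas the risk sees only the $L_2$ distance. We therefore compare the two norms. Under (C), the usual Hölder estimate is
$$\|f\|_{L_\infty(\mathcal X)}\le C\big(h^m\|f\|_{\mathcal C^m}+h^{-d/2}\|f\|_{L_2(\mathcal X)}\big),\qquad0<h\le1. \tag{2}$$
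Finite sums of *ridge functions* $x\mapsto g(w^\top x)$ satisfy a better one.

**Theorem 1.** *Let $f=\sum_{j=1}^Mf_j$ be a sum of ridge functions with arbitrary directions and profiles, and let $V=\sum_j\|f_j\|_{\mathcal C^m(\mathbb R^d)}$. For every ball $B$ of radius $c_0$ and every $0<h\le1$,*
$$\|f\|_{L_\infty(B)}\le C\Big(h^mV+M^{\frac{d-1}{2d}}\,h^{-\frac{d+1}4}\,\|f\|_{L_2(B)}\Big). \tag{3}$$

The proof is in Appendix A. The directions need not be separated, so the neurons can be far from orthogonal. We handle this with Fourier multipliers that are homogeneous of degree zero, since these act on each neuron as a scalar. The problem then becomes interpolation at $M$ points by a kernel with one-sided support. For that step we use Blaschke products, as in the theory of Müntz systems [12]. The summation over scales follows the one-sided reproducing formulas of [13].

Inequality (3) improves on (2) when $M<h^{-d/2}$, and it is sharp in this whole range. Write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$. Fix a real Schwartz function $g$ with $g(0)=1$ whose Fourier transform is supported in $\{1\le|\tau|\le2\}$.

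**Proposition 1.** *For $M\ge1$ and $0<h\le1/d$, there are $J\le M$, numbers $|a_j|\le C$ and vectors $|u_j|\le1$ such that*
$$b(x)=\frac{h^m}J\sum_{j=1}^Ja_j\,g\Big(\frac{x_1+u_j^\top x'}h\Big)$$
*satisfies $b(0)=h^m$ and*
$$\int_{|x'|^2\le h+|x_1|}b^2\,dx\le Ch^{2m}\max\Big\{h^{\frac{d+1}2}M^{-\frac{d-1}d},\,h^d\Big\}.$$

The proof is in Appendix B. The exponents have a geometric explanation. One neuron can isolate a boundary cap of depth $h$ and radius $\sqrt h$. Shrinking the radius by a factor $r$ requires tilted neurons, which reach depth $r^2h$. Cancelling them down to that depth takes $r^2$ tilts in each of $r^{d-2}$ tangential directions. Thus $r^d$ neurons reduce the volume by the factor $r^{d-1}$.

## 4 Classification error analysis

Let $M_*=\delta^{-d/4m}$ and define
$$I=\begin{cases}\delta^{1+\frac d{2m}}&\text{under (C)},\\[3pt]\delta^{1+\frac d{2m}}\max\{1,M_*/M\}^{1-\frac1d}&\text{under (B)}.\end{cases}$$

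### Upper bound

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\inf_{W\in\mathcal B}\mathcal E(f_W)\ge cI. \tag{4}$$
*If $n\ge CI^{-1-d/m}$, then for all $\beta,\lambda>0$,*
$$\mathrm E[\pi_\infty(\mathcal B)]\le\frac{e^{-c\beta I}}{\nu_\beta(\mathcal E(f_W)\le cI)}+e^{-cnI}.$$

The proof is in Appendix C. If $\beta\lambda$ is fixed, as in the choice $\beta=\lambda^{-1}=n$ of [1], the denominator is positive and independent of $\beta$ and $n$. The failure probability then decays as $e^{-c\beta I}$ for $\beta\le n$.

For example, take $d=10$ and $m=6$. The power of $\delta$ in (1) is $6$. Theorem 2 reduces it to $11/6$, and to $35/24$ at bounded width on a smooth domain.

### Lower bound

**Theorem 3.** *Let $c_0\le1/32$. There is $\delta_0>0$ such that, for either of (C) and (B), every $\delta\le\delta_0$ and every $2\le M\le\infty$, some smooth activation with $\|\sigma\|_{\mathcal C^m}\le1$ has the following properties.*

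*(i) (Invariant measure) There is a distribution satisfying Assumptions 1 and 2, supported on a fixed cone or a fixed ball respectively, for which*
$$\mathrm E[\pi_\infty(\mathcal B)]\ge e^{-C\beta I}$$
*whenever $\beta\lambda$ is fixed, $\beta\le n$, and $\beta$ is sufficiently large.*

*(ii) (Any estimator) Suppose that $m(d-2)\ge d$ under (C), or $m(d-3)\ge2d$ under (B). There are two distributions $P^\pm$ satisfying Assumptions 1 and 2 such that, for every $n$ and every possibly randomized classifier $\hat g$,*
$$\max_{P\in\{P^+,P^-\}}\Pr\big[P_X(\hat g(X)=g^*(X))<1\big]\ge\tfrac14e^{-CnI}.$$

The proof is in Appendix D. Since $m\ge3$, the conditions in (ii) always hold for $d\ge3$ and $d\ge9$, respectively. Part (ii) applies in particular to every iterate of the discrete dynamics, with any tuning and any number of restarts.

Theorems 2 and 3 show that the worst case exponent is of order $I$. If corners are allowed, two neurons are already as hard as infinitely many. On smooth domains, the exponent starts at $\delta^{1+(d+1)/4m}$, decreases like $M^{-(1-1/d)}$, and reaches the Hölder exponent at $M=M_*$.

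**Remark 1.** The activation in Theorem 3 depends on $\delta$. One fixed activation with a truncated power singularity $(u-1/4)_+^m$ suffices in the following cases, provided $M\ge M_0(d,m)$: under (C) at every width, and under (B) at bounded width and at $M=\infty$ (Appendix D.2). The separation between narrow and wide networks therefore also occurs for a fixed activation.

**Remark 2.** In (ii), the two classes lie at distance of order $\sqrt\delta$, and the learner does not know the support. On a fixed known support, a majority vote in each connected component has exponent of order at least $n\delta$, by Hoeffding's inequality. Part (i) shows that $\pi_\infty$ does not gain from a fixed support in this way.

## 5 Conclusion

We have found the optimal statistical exponent in the classification theorem of [1], as a function of the noise level, the smoothness, the dimension and the width. Narrow and wide networks have the same worst case exponent on Lipschitz domains, and different exponents on smooth ones. Our upper bound concerns the invariant measure at large sample size, and we have not improved the optimization term of [1]. The minimax exponent in the low dimensions excluded from Theorem 3(ii) remains open.

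---

# Appendix

We use the convention $\hat k(\xi)=\int k(x)e^{i\xi^\top x}dx$. In any dimension, $\vartheta$ denotes a smooth radial cutoff with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. Estimates involving $N$ hold for every $N$, with constants depending on $N$. When $d=2$, all variables in $\mathbb R^{d-2}$ are omitted.

## A Proof of Theorem 1

### A.1 One-sided interpolation

**Lemma 1.** *Let $\xi_1,\dots,\xi_M\in\mathbb R\times\mathbb R^{d-2}$, $A\ge1$ and $Q=[0,T]\times[-Z,Z]^{d-2}$. There is $\kappa$ supported in $Q$ with*
$$\|\kappa\|_2^2\le CA^{d-1}M/|Q|,\qquad\|\hat\kappa\|_\infty\le C,\qquad|\hat\kappa(\xi_j)-1|\le C_NA^{-N}.$$

*Proof.* After a dilation, $T=1$ and $Z=1/2$. For a finite set $E\subset\mathbb R$, consider the Blaschke product
$$B_E(\alpha)=\prod_{e\in E}\frac{\alpha-e-iA}{\alpha-e+iA}.$$
The function $1-B_E$ lies in the Hardy space $H^2$ of the upper half plane. Hence $1-B_E=\hat b_E$ with $b_E\in L_2[0,\infty)$.

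For a singleton, $b_{\{e\}}(t)=2A\exp(-(A+ie)t)$ has squared norm $2A$. Its transform is orthogonal to every $H^2$ function that vanishes at $e+iA$. Thus the decomposition
$$1-B_E=(1-B_{\{e\}})+B_{\{e\}}(1-B_{E\setminus\{e\}})$$
is orthogonal, and induction gives $\|b_E\|_2^2=2A|E|$.

The transform of $e^{-At}b_E(t)$ is $1-B_E(\alpha+iA)$. It equals $1$ on $E$ and is bounded by $2$. Put $\kappa_E(t)=\vartheta(2t)e^{-At}b_E(t)$. The cutoff subtracts $b_Ew$, where $w(t)=(1-\vartheta(2t))e^{-At}1_{t>0}$, and
$$\|\widehat{b_Ew}\|_\infty\le\|\hat b_E\|_\infty\|\hat w\|_1\le C(\|w\|_2+\|w'\|_2)\le Ce^{-A/4}.$$
So $\kappa_E$ is supported in $[0,1]$, $\|\kappa_E\|_2^2\le2A|E|$, $|\hat\kappa_E|\le C$, and $|\hat\kappa_E-1|\le Ce^{-A/4}$ on $E$.

Write $\xi_j=(\alpha_j,u_j)$. For $k\in\mathbb Z^{d-2}$, let $E_k=\{\alpha_j:|u_j-2\pi k|\le A\}$. Choose $\phi\in C_c^\infty((-1/2,1/2)^{d-2})$ with $\phi(0)=1$, and set
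$$\kappa(t,z)=\phi(z)\sum_k\kappa_{E_k}(t)e^{-2\pi ik^\top z},\qquad\text{so that}\qquad\hat\kappa(\alpha,u)=\sum_k\hat\kappa_{E_k}(\alpha)\hat\phi(u-2\pi k).$$
Parseval's identity and $\sum_k|E_k|\le CA^{d-2}M$ give the first estimate. Poisson summation gives $\sum_k\hat\phi(u-2\pi k)=1$. Together with the rapid decay of $\hat\phi$, this gives the other two. ∎

### A.2 One frequency shell

We use coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, with frequencies $(\tau,\zeta)$. For a symbol $q=\hat k$, write $[q]F=\int kF$. If $q$ depends only on $\zeta$, this means $\int k(y)F(0,y)dy$.

Suppose $F$ is a bounded ridge function with direction $\omega$. Then **$[q]F$ depends only on the restriction of $q$ to the line $\mathbb R\omega$**, because this restriction is the Fourier transform of the pushforward of $k$ under $x\mapsto\omega^\top x$.

Let $\Omega(T)=\{-1\le t\le T,\ |y|^2\le1+|t|\}$.

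**Lemma 2.** *Let $F=\sum_{j=1}^MF_j$ be a sum of ridge functions with $\sum_j\|\partial_t^lF_j\|_\infty\le C_l$ for all $l\ge0$. Let $r\ge C_0M^{1/d}$, where $C_0$ is a large constant, and let $1\le A\le r^{1/4}$. Then*
$$\big|[\vartheta(\zeta/2r)-\vartheta(\zeta/r)]F\big|\le CA^{\frac{d+1}2}\sqrt{M/r}\;\|F\|_{L_2(\Omega(r^2))}+C_NA^{-N},$$
*where the constants may depend on the sequence $(C_l)$.*

*Proof.* By a finite partition of unity and rotations in $y$, it suffices to bound $[p(\zeta/r)]F$. Here $p$ is a fixed smooth function supported in $\{\zeta_1\ge1/2,\ |\zeta|\le4\}$, and $\zeta=(\zeta_1,\zeta')$.

**Step 1: The multiplier.** If the frequency line of $F_j$ lies in $\{\zeta_1=0\}$, all the symbols below annihilate $F_j$. On each other line, $(r\tau/\zeta_1,\,r\zeta'/\zeta_1)$ takes a constant value $\xi_j$. Apply Lemma 1 to these points with
$$Q=[0,c_1r^2/A^2]\times[-c_1,c_1]^{d-2},$$
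where $c_1$ is a small constant fixed in Step 3. Since $M\le r^d$, we obtain $\kappa(\theta,v)$ with
$$\|\kappa\|_2^2\le CA^{d+1}M/r^2,\qquad\|\kappa\|_1\le Cr^d.$$
Split it as $\kappa_1=\vartheta(2\theta/\sqrt r)\kappa$ and $\kappa_2=\kappa-\kappa_1$. Both transforms are bounded by $C$, since $\hat\kappa$ is bounded and $\hat\vartheta\in L_1$. With $A_1=r^{1/4}$ and $A_2=A$, define
$$q(\tau,\zeta)=p(\zeta/r)\sum_{l=1}^2\vartheta(\tau/A_l)\,\hat\kappa_l\Big(\frac{r\tau}{\zeta_1},\frac{r\zeta'}{\zeta_1}\Big),\qquad q=\hat k.$$
On the support of $q$ we have $\zeta_1\in[r/2,4r]$. Integrating first over $(\tau,\zeta')$ gives
$$\|k\|_2^2\le Cr\|\kappa\|_2^2\le CA^{d+1}M/r. \tag{5}$$

**Step 2: Action on the neurons.** Restricting $q$ to the line of $F_j$ gives
$$[q]F_j=\sum_{l=1}^2\hat\kappa_l(\xi_j)\,[\vartheta(\tau/A_l)p(\zeta/r)]F_j.$$
The kernel of $\vartheta$ has unit integral, and all its higher moments vanish. Removing $\vartheta(\tau/A_l)$ therefore costs at most $C_NA^{-N}\|\partial_t^NF_j\|_\infty$. Moreover, $\hat\kappa_1(\xi_j)+\hat\kappa_2(\xi_j)=1+O(A^{-N})$. Summing over $j$,
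$$\big|[q]F-[p(\zeta/r)]F\big|\le C_NA^{-N}. \tag{6}$$

**Step 3: Localization of the kernel.** We have $k=\sum_l\int\kappa_l(\theta,v)\,k_{l,\theta,v}\,d\theta\,dv$, where
$$k_{l,\theta,v}(t,y)=\frac1{(2\pi)^d}\int\vartheta(\tau/A_l)\,p(\zeta/r)\,e^{ir(\theta\tau+v^\top\zeta')/\zeta_1}\,e^{-i(\tau t+\zeta^\top y)}\,d\tau\,d\zeta.$$
Integrating in $\tau$ and using $r/\zeta_1\in[1/4,2]$ gives
$$|k_{l,\theta,v}(t,y)|\le C_Nr^d\big(1+A_l\,\mathrm{dist}(t,[\theta/4,2\theta])\big)^{-N}. \tag{7}$$

Next substitute $\zeta=r\eta$. The part of the phase that depends on $\eta$ is
$$(\theta\tau+rv^\top\eta')/\eta_1-r\eta^\top y.$$
Every $\eta$-derivative of the first term is $O(\theta A_l+r|v|)$. Integration by parts with a nonstationary phase gives, for a constant $C_1$,
$$|k_{l,\theta,v}(t,y)|\le C_Nr^d(r|y|)^{-N}\qquad\text{if }|y|\ge C_1(\theta A_l/r+|v|). \tag{8}$$

We assign a cylinder contained in $\Omega(r^2)$ to each of these kernels.

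- For $l=1$ we have $0\le\theta\le\sqrt r$, so $\theta A_1/r\le r^{-1/4}$. Take $[-1,r^2]\times\{|y|\le1/4\}$.
- For $l=2$ we have $\sqrt r/2\le\theta\le c_1r^2/A^2$, so $\theta A_2/r\le\sqrt{c_1\theta}$. Take $[\theta/8,r^2]\times\{|y|\le\sqrt{1+\theta}/4\}$.

Choose $c_1$ small and $C_0$ large. Then (8) applies whenever $|y|$ exceeds the radius of the cylinder. Whenever $t$ lies outside the interval of the cylinder, $A_l\,\mathrm{dist}(t,[\theta/4,2\theta])\ge cr^{1/4}$.

Use (7) when $|y|$ is within the radius, and the geometric mean of (7) and (8) otherwise. This shows that each kernel has $L_1$ mass $O(r^{-N})$ outside its cylinder. Since $\|\kappa\|_1\le Cr^d$,
$$\int_{\Omega(r^2)^c}|k|\le C_Nr^{-N}.$$
Hence $|[q]F|\le\|k\|_2\|F\|_{L_2(\Omega(r^2))}+C_Nr^{-N}$. Combining this with (5) and (6) proves the lemma. ∎

### A.3 Summation over frequencies and scales

**Lemma 3.** *Let $0<s\le1$ and $D\ge1$. Let $f=\sum_{j=1}^Mf_j$ be a sum of ridge functions with $\sum_j\|\nabla^lf_j\|_\infty\le C_l(Ds)^{-l}$ for all $l\ge0$. With $\Omega_s=\{-s\le x_1\le1,\ |x'|^2\le s+|x_1|\}$,*
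$$|f(0)|\le C_N\Big(D^{-N}+D^{\frac{d-1}2}M^{\frac{d-1}{2d}}s^{-\frac{d+1}4}\|f\|_{L_2(\Omega_s)}\Big).$$

*Proof.* Put $F(t,y)=f(st,\sqrt s\,y)$ and
$$H=\|F\|_{L_2(\Omega(1/s))}=s^{-(d+1)/4}\|f\|_{L_2(\Omega_s)}.$$
Let $r_0=C_0DM^{1/d}$, and let $r_1$ be the first of $r_0,2r_0,4r_0,\dots$ that is at least $s^{-1/2}$. We split $F(0)$ into three frequency ranges.

*High frequencies.* Since $\|\nabla_y^NF\|_\infty\le C_N(D\sqrt s)^{-N}$, we have $|F(0)-[\vartheta(\zeta/r_1)]F|\le C_ND^{-N}$.

*Low frequencies.* Take $\psi\in C_c^\infty(-1,1)$ with unit integral and vanishing moments of orders $1,\dots,N$. In $[\vartheta(\zeta/r_0)]F$, replace $F(0,y)$ by $\int\psi(t)F(t,y)dt$ and discard the region $|y|>1$. Each operation costs $O(D^{-N})$. By Cauchy–Schwarz, the remainder is at most $C_Nr_0^{(d-1)/2}H$.

*Intermediate frequencies.* For $r=2^ir_0<r_1$ we have $r^2\le1/s$. Put $z=r/M^{1/d}\ge2^iD$, and apply Lemma 2 with $A=z^{1/(2d+2)}$. The shell contributes at most
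$$CM^{\frac{d-1}{2d}}z^{-1/4}H+C_Nz^{-N}.$$
Both terms sum geometrically in $i$. ∎

*Proof of Theorem 1.* Every point of $B$ is a boundary point of a ball of half the radius contained in $B$. After a rigid motion and a fixed dilation, it is enough to bound $|f(0)|$ when $B=\{|x|^2\le R_1x_1\}$, for a large constant $R_1$.

Choose a smooth $\phi$ supported in the unit ball around $2e_1$, with unit integral and vanishing moments of orders $1,\dots,\lceil m\rceil$. Put $T_hf(x)=\int\phi(v)f(x+hv)dv$. These operators commute and map ridge functions to ridge functions. Let $h_i=2^ih$ and $f^{(i)}=(T_{h_i}-T_{2h_i})f$. Taylor's formula gives
$$\|f-T_h^2f\|_\infty\le Ch^mV,\qquad\sum_j\|\nabla^lf^{(i)}_j\|_\infty\le C_lh_i^{m-l}V.$$
Choose $i_*$ with $h_{i_*}\in(1/2,1]$. Telescoping gives
$$T_h^2f(0)=T_{h_{i_*}}^2f(0)+\sum_{i<i_*}(T_{h_i}+T_{2h_i})f^{(i)}(0). \tag{9}$$

We check that only values of $f$ in $B$ enter the $L_2$ norms. At level $i$, the two operators together shift the argument by a vector $v$ with $v_1\ge2h_i$ and $|v|\le12h_i$. For $s\le h_i$ and $x\in\Omega_s$,
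$$x_1+v_1\ge(|x_1|+h_i)/2,\qquad|x+v|^2\le C(|x_1|+h_i).$$
Thus $x+v\in B$ when $R_1$ is large. In particular, the first term of (9) is at most $C\|f\|_{L_2(B)}$. By Minkowski's inequality, each translate of $f^{(i)}$ occurring in (9) has $L_2(\Omega_s)$ norm at most $C\|f\|_{L_2(B)}$.

Apply Lemma 3 to these translates divided by $h_i^mV$, with $D=2^{i/8}$ and $s=h_i/D$. The $i$-th summand of (9) is at most
$$C_N\,2^{i(m-N/8)}h^mV+C_N\,2^{id/8-i(d+1)/4}\,M^{\frac{d-1}{2d}}h^{-\frac{d+1}4}\|f\|_{L_2(B)}.$$
Fixing $N>8m$ and summing over $i$ proves (3). ∎

## B Proof of Proposition 1

We construct $F(t,y)$ and set $b(x)=h^mF(x_1/h,x'/\sqrt h)/F(0)$. This change of variables has Jacobian $h^{(d+1)/2}$ and turns the region of integration into $\Pi=\{|y|^2\le1+|t|\}$.

Fix a smooth probability density $\chi$ supported in $[1/2,1]$ and a large integer $L_0\ge6d$. If $M<L_0$, take $F=g(t)$, for which $\int_\Pi F^2\le C$. Otherwise let
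$$r=\big\lfloor\min\{(M/L_0)^{1/d},(dh)^{-1/2}\}\big\rfloor,\qquad L=L_0r^2,$$
and put $v_k=(r,k)\in\mathbb R^{d-1}$ for $k\in\{1,\dots,r\}^{d-2}$. Define
$$F(t,y)=\frac1{Lr^{d-2}}\sum_k\sum_{l=1}^L\chi(l/L)\,g\Big(t+\frac lLv_k^\top y\Big).$$
There are $L_0r^d\le M$ terms. Their slopes $u=\sqrt h\,(l/L)v_k$ satisfy $|u|\le1$. Also $F(0)\in[1/2,2]$ when $L_0$ is large. It remains to prove $\int_\Pi F^2\le Cr^{-(d-1)}$.

**Step 1: Large $|t|$.** On $\Pi\cap\{|t|\ge8dr^2\}$ we have $|v_k^\top y|\le r\sqrt{2d|t|}\le|t|/2$. Hence $|F|\le C_N|t|^{-N}$, and this region contributes $O(r^{-N})$.

**Step 2: Summation over the tilts.** On the rest of $\Pi$, the number $z=v_k^\top y$ satisfies $|z|\le3dr^2$. The function $\mu\mapsto g(t+\mu z)$ therefore has frequencies of size at most $6dr^2\le L$. Poisson summation and the decay of $\hat\chi$ give
$$\frac1L\sum_l\chi(l/L)\,g(t+lz/L)=\Phi(t,z)+O(L^{-N}),\qquad\Phi(t,z)=\int\chi(\mu)g(t+\mu z)\,d\mu.$$
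The error is negligible because this region has volume $O(r^{d+1})$. The transform of $\Phi$ is a constant multiple of $\hat g(\tau)\chi(\eta/\tau)/|\tau|$. So $\Phi$ is a Schwartz function whose $z$-frequencies lie in $\{1/2\le|\eta|\le2\}$.

**Step 3: Orthogonality of the directions.** The sets $\{\eta v_k:1/2\le|\eta|\le2\}$ are separated by a constant depending only on $d$. Indeed, $|\eta v_k-\eta'v_{k'}|\le\varepsilon$ implies $|\eta-\eta'|\le\varepsilon/r$, and then $|k-k'|\le2(1+\sqrt d)\varepsilon$.

Choose a Schwartz function $w$ with $|w|\ge1$ on the unit ball and with spectrum in a sufficiently small ball. For fixed $t$, the functions
$$y\mapsto w\big(y/\sqrt{1+|t|}\big)\,\Phi(t,v_k^\top y)$$
have disjoint spectra. Each has squared norm at most
$$C(1+|t|)^{\frac{d-2}2}\,r^{-1}\!\int\Phi(t,z)^2dz\le Cr^{-1}(1+|t|)^{-2}.$$
Their average over the $r^{d-2}$ values of $k$ thus has squared norm at most $Cr^{-(d-1)}(1+|t|)^{-2}$. Integrating in $t$ completes the proof. ∎

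## C Proof of Theorem 2

**Step 1: Properties of the logistic loss.** All networks are bounded by $R$. On $[-R,R]$, the loss is $1$-Lipschitz, and its second derivative lies between two positive constants. Hence
$$\mathcal E(f)\asymp\|f-f^*\|_{L_2(P_X)}^2,\qquad\mathrm E\big[(\ell(Y,f(X))-\ell(Y,f^*(X)))^2\big]\le C\mathcal E(f). \tag{10}$$
With $S(u)=1/(1+e^{-u})$, differentiation of the binary entropy gives
$$\log2-\inf_u\mathrm E[\ell(Y,u)\mid X=x]=\int_0^{|f^*(x)|}uS'(u)\,du\asymp f^*(x)^2. \tag{11}$$
Therefore $\|f_W-f^*\|_{L_\infty(\mathcal X)}\ge c\sqrt\delta$ for every $W\in\mathcal B$.

**Step 2: Proof of (4).** We first verify (2). For $x\in\mathcal X$, let $B'$ be the ball supplied by (C). Choose a kernel $\phi$ on $B'-x$ with unit integral and vanishing moments of orders $1,\dots,\lceil m\rceil$. It can be bounded uniformly, because $B'$ has radius $c_0$ and lies within distance $\sqrt d$ of $x$. Then
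$$f(x)=\int\phi(v)f(x+hv)\,dv+O(h^m\|f\|_{\mathcal C^m}).$$
By convexity, $x+hv\in\mathcal X$, and Cauchy–Schwarz gives (2).

The function $f=f_W-f_{W^*}$ has $\mathcal C^m$ norm at most $C$. At finite width, it is a sum of $2M$ ridge functions with $V\le C$. Take $h=c\delta^{1/2m}$, with $c$ so small that the first terms of (2) and (3) are absorbed by the left sides. For $W\in\mathcal B$, inequality (2) gives
$$\|f\|_{L_2(\mathcal X)}^2\ge c\delta h^d.$$
Under (B), inequality (3) also gives
$$\|f\|_{L_2(\mathcal X)}^2\ge c\delta h^{\frac{d+1}2}M^{-\frac{d-1}d}.$$
The density bound and (10) now give (4).

**Step 3: Posterior probability.** Put $\widehat{\mathcal E}(f)=\widehat{\mathcal L}(f)-\widehat{\mathcal L}(f^*)$, and let $0<\varepsilon\le1$. A bounded subset of $\mathcal C^m([0,1]^d)$ has an $\varepsilon/8$-net in the sup-norm of size at most $\exp(C\varepsilon^{-d/m})$ [14]. At each point of such a net for our model, Bernstein's inequality and (10) give
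$$\Pr\big[|\widehat{\mathcal E}-\mathcal E|>(\mathcal E+\varepsilon)/2\big]\le2e^{-cn\varepsilon}.$$
If $n\ge C\varepsilon^{-1-d/m}$, a union bound shows that, with probability at least $1-e^{-cn\varepsilon}$,
$$\tfrac12\mathcal E(f_W)-\varepsilon\le\widehat{\mathcal E}(f_W)\le\tfrac32\mathcal E(f_W)+\varepsilon\qquad\text{for all }W. \tag{12}$$

By (4), we may take $\varepsilon=cI$ such that $\mathcal E\ge10\varepsilon$ on $\mathcal B$. On the event (12),
$$\pi_\infty(\mathcal B)=\frac{\int_{\mathcal B}e^{-\beta\widehat{\mathcal E}}d\nu_\beta}{\int e^{-\beta\widehat{\mathcal E}}d\nu_\beta}\le\frac{e^{-4\beta\varepsilon}}{e^{-5\beta\varepsilon/2}\,\nu_\beta(\mathcal E\le\varepsilon)}.$$
This proves the theorem. The denominator is positive because $\nu_\beta$ has full support and $W\mapsto f_W$ is Lipschitz from $\mathcal H$ to $L_\infty([0,1]^d)$. ∎

## D Proof of the lower bounds

### D.1 Proof of Theorem 3

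**Step 1: The networks.** Let $x_*=(1/2,\dots,1/2)$ and $e=x_*/|x_*|$. We describe an input $\tilde x$ by orthonormal coordinates $x=(x_1,x')$ of $\tilde x-x_*$, with first axis $e$. All supports will lie in $\{|x|\le1/4\}$.

For $u\perp e$ with $|u|\le1$, the weight $w=(e+u)/(2\sqrt d)$ has norm less than $1$ and satisfies
$$w^\top\tilde x=\frac14+\frac{x_1+u^\top x'}{2\sqrt d}\in\Big[\frac18,\frac38\Big].$$
Let $\Delta=h^m=C_2\sqrt\delta$, with $C_2$ fixed below. Define
$$\sigma(z)=c\,h^mg\big(2\sqrt d\,(z-\tfrac14)/h\big)\ \text{ on }[\tfrac1{10},\tfrac25],\qquad\sigma(z)=-c\,(z+\tfrac14)\ \text{ on }[-\tfrac25,-\tfrac1{10}],$$
and extend it by fixed smooth cutoffs. For a small $c$ independent of $h$, we have $\|\sigma\|_{\mathcal C^m}\le1$. The weight $w$ realizes $c\,h^mg((x_1+u^\top x')/h)$. The weight $-e/(2\sqrt d)$ realizes a fixed positive multiple of $x_1$.

Under (C), let $b=h^mg(x_1/h)$, so that $J=1$. Under (B), take $b$ from Proposition 1 with $\lfloor M/2\rfloor$ in place of $M$. Assign $\lfloor M/2\rfloor$ neurons to $x_1$, and $\lfloor M/2J\rfloor\ge M/4J$ neurons to each term of $b$. Give the remaining neurons output weight zero. Then, for a constant $c_2>0$, the model contains
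$$f^\pm=c_2\,(x_1\pm b).$$
For $M=\infty$, split $\rho_0$ into a sufficiently large finite number of parts of equal mass and use the same construction. In all cases,
$$b(0)=\Delta,\qquad|b|\le C_3\Delta,\qquad|\nabla b|\le C\Delta/h. \tag{13}$$

**Step 2: The supports.** Let
$$U_0=\{|x'|\le x_1\le1/8\}\ \text{ under (C)},\qquad U_0=\{|x|^2\le x_1/4\}\ \text{ under (B)},$$
and let $U=U_0-(\Delta/4)e_1$. Direct integration under (C), and Proposition 1 under (B), give
$$\int_{U_0\cup U\cup(-U)}b^2\le CI. \tag{14}$$

If $x\in U_0\cup U$ and $x_1\le2C_3\Delta$, then $|x|\le C\sqrt\Delta$. Since $m>2$, (13) gives $b(\pm x)\ge\Delta/2$ at such points when $\delta$ is small. At the other points, $x_1$ dominates $b$. Therefore
$$x_1+b\ge\Delta/4\ \text{ on }U_0\cup U,\qquad x_1-b\le-\Delta/4\ \text{ on }-U. \tag{15}$$
By (11), we can choose $C_2$ so large that a margin of $c_2\Delta/4$ implies the noise condition of Assumption 1.

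**Step 3: Proof of (i).** Let $X$ be uniform on $U_0$ and let $P(Y=1\mid x)=S(f^+(x))$. We have $f^-(0)<0$, and $\mathcal E(f^-)\le CI$ by (10) and (14). Hence there is a nonempty open set $\mathcal O\subset\mathcal B$ on which $\mathcal E\le CI$.

For large $n$, the event (12) with $\varepsilon=I$ has probability at least $1/2$. On this event,
$$\pi_\infty(\mathcal B)\ge\nu_\beta(\mathcal O)e^{-C\beta I}.$$
When $\beta\lambda$ is fixed, $\nu_\beta(\mathcal O)$ is positive and independent of $\beta$. It is absorbed into the exponential for large $\beta$.

**Step 4: Proof of (ii).** We remove the tip of $U$. Under (C), let $U^\circ=U\cap\{x_1\ge2C_3\Delta\}$. Then $|U\setminus U^\circ|\le C\Delta^d$.

Under (B), let $U^\circ$ be the union of the closed balls of radius $1/16$ contained in $U\cap\{x_1\ge2C_3\Delta\}$. To estimate the removed volume, write $x\in U$ as $p+\mu v$, where $p$ is the center of $U$, $|v|=1$ and $0\le\mu\le1/8$. The ball of radius $1/16$ centered at $p+(\mu-1/16)_+v$ contains $x$ and lies in $U$. Measure heights along $e_1$ from the bottom of $U$. If $x$ has height $z$, then the bottom of this ball has height at least $\min\{z/2,1/16\}$. Thus $U\setminus U^\circ$ lies in a cap of height $O(\Delta)$, and $|U\setminus U^\circ|\le C\Delta^{(d+1)/2}$.

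In both cases, the condition on $m$ and $d$ gives
$$|U\setminus U^\circ|\le Ch^{2m+d}\le CI. \tag{16}$$

Put $\mathcal X^+=U\cup(-U^\circ)$ and $\mathcal X^-=-\mathcal X^+$. Under $P^\pm$, let $X$ be uniform on $\mathcal X^\pm$ and let $P(Y=1\mid x)=S(f^\pm(x))$. By (13) and (15), both distributions satisfy Assumptions 1 and 2. Their Bayes classifiers disagree on $U\cap(-U)$, which has positive measure. No classifier is therefore perfect for both.

The two supports have equal volume, which is bounded below. By (14) and (16), the Hellinger affinity satisfies
$$\int\sqrt{dP^+dP^-}\ge1-C|U\setminus U^\circ|-C\int_{U\cup(-U)}b^2\ge1-CI.$$
Le Cam's inequality states that $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ [15, Lemma 2.3]. Applied to the $n$-fold products, it shows that the two failure probabilities sum to at least $\frac12(1-CI)^{2n}$. Since $I\le\delta$ is small, this proves (ii). ∎

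### D.2 A fixed activation (Remark 1)

The preceding proof uses only (13), (14) and the realizability of $f^\pm$. Replace $\sigma$ on $[1/10,2/5]$ by $c\,(z-1/4)_+^m$. With $q=\lceil m\rceil+d+1$, replace $g$ by
$$g_0(t)=\sum_{l=0}^q(-1)^l\binom ql(t+1-l)_+^m.$$
This function is Lipschitz, $g_0(0)=1$, and $|g_0(t)|\le C(1+|t|)^{-d-1}$. Each of the $q+1$ terms of $h^mg_0((x_1+u^\top x')/h)$ is a bounded multiple of one neuron, obtained by multiplying the weight $w$ of Step 1 by a factor $1+O(h)$.

For $M\ge M_0=2q+2$, take $b=h^mg_0(x_1/h)$. Its squared norm is $O(h^{2m+d})$ on the cones and $O(h^{2m+(d+1)/2})$ on the balls. This gives (14) under (C), and under (B) at bounded width.

For $M=\infty$, let $\chi$ be a smooth probability density on the unit ball of $\mathbb R^{d-1}$, and take
$$b(x)=h^m\int\chi(u)\,g_0\big((x_1+u^\top x')/h\big)\,du.$$
Plancherel's identity gives
$$\|b\|_{L_2(\mathbb R^d)}^2=Ch^{2m+d}\int|\hat g_0(\tau)|^2|\tau|^{1-d}\,d\tau.$$
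The integral is finite, since $|\hat g_0(\tau)|=\Gamma(m+1)\,|1-e^{i\tau}|^q\,|\tau|^{-m-1}$. This gives (14) at infinite width. ∎
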